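# A sharp condition for recovering the noise standard deviation when signals of known minimum amplitude may be almost always present in white Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an infinite sequence of independent observations, each made of white Gaussian noise and, possibly, of an independent signal with unknown distribution. Pastor's limit theorem characterizes the noise standard deviation when the minimum amplitude of the signals tends to infinity, their probabilities of presence stay away from one and their moments of some order are bounded. We determine exactly how far these hypotheses can be relaxed.

Let the minimum amplitude be any known $\alpha>0$. Suppose that the $k$th signal is absent with probability at least $q_k$ and has a moment of finite order $\nu$ at most $A_k^\nu$, where the bounds $q_k\ge0$ and $A_k\le\infty$ are known. Put $B_k=\min(\sqrt{\log(1/q_k)},A_k)$. The noise standard deviation can be recovered almost surely, for all such signals, if and only if
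$$\sum_k\exp\big(-tB_k^2\log^2(2+B_k)\big)=\infty\quad\text{for every }t>0 .$$
When this condition fails, we compute the exact ambiguity that remains. It does not decrease as $\alpha$ grows. For instance, if $q_k=\exp(-\lambda\log k/(\log\log k)^2)$ and the moments are unrestricted, the noise variance is determined up to the factor $1+2\lambda/\pi^2$ and no better. We also obtain the sharp logarithmic asymptotics of the sample size needed to separate two noise levels. For fixed $\alpha$ and unrestricted moments, this size is superpolynomial in the inverse probability of absence.

**Keywords.** Estimation, Gaussian noise, identifiability, band-limited function, Hellinger distance, Kakutani's theorem, lower bound.

## 1 Introduction

A receiver that monitors a crowded band must often estimate its noise level from observations that may contain signals. Little is known about these signals, and the signal-free observations are not labelled. Existing methods work when such observations make up a fixed share of the data. It is natural to ask how rare they may become.

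Pastor [11] models the observations as independent, not necessarily identically distributed, vectors $U_k=\varepsilon_k\Lambda_k+X_k$. Here $\Lambda_k$ is a signal, $\varepsilon_k\in\{0,1\}$ indicates its presence and $X_k$ is white Gaussian noise with standard deviation $\sigma_0$. His theorem 2.1 characterizes $\sigma_0$ by an almost sure criterion in which first the sample size and then the minimum amplitude tend to infinity. Besides independence, it assumes that $\sup_kP(\varepsilon_k=1)<1$ and that $\sup_kE\|\Lambda_k\|^\nu<\infty$ for some $\nu>0$. He asks to what extent the asymptotic conditions can be relaxed, and how to deal with large probabilities of presence. The later estimator of [12] concerns probabilities of presence at most one half.

Several related questions have since been answered. Fourier methods give optimal rates for the noise variance when the signal distribution is smooth [1], when the signals are sparse [2], and whenever they affect fewer than half of the observations [8]. For identically distributed scalar observations, Schwarz and Van Bellegem [13] show that a hole in the signal distribution identifies the variance, and they construct a consistent estimator. Nguyen, Le, Bariletto and Ho [10] obtain near-polynomial rates for compactly supported mixing distributions with an isolated atom.

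In these works, the feature that identifies the noise does not fade as the sample grows. We address the case where it does: the probabilities of presence may tend to one and the signal moments may be unbounded. To our knowledge, no necessary and sufficient condition was known in this case.

Section 2 states such a condition, together with the exact ambiguity left when it fails and a finite-sample counterpart. Section 3 describes an estimate that attains these limits and returns to the hypotheses of [11]. Section 4 gives explicit cases. In one of them, about $m^{0.99}$ or more of the first $m$ observations are pure noise, and yet any two noise levels can produce equivalent laws, however large the minimum amplitude. Section 5 lists what remains open. The main proofs are in the appendix.

Some of our tools are classical. Identification through a hole is the idea of [13]. Lower bounds obtained by matching characteristic functions on a band appear in [1, 2, 8]. Products of cardinal sines go back to Ingham [4], and the relation between decay and bandwidth is the subject of [7]. What is new here is a pair of explicit constructions, a filter and a deformation of the signal law, whose bandwidths agree to first order.

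## 2 A sharp condition for sequences of independent random vectors with unknown probability distributions

### 2.1 Notations and terminology

The dimension $d\ge1$ and the order $\nu\in(0,\infty)$ are fixed. We write $\|\cdot\|$ for the Euclidean norm and $\gamma_t$ for the centred Gaussian law with covariance $t\mathbf I_d$, with $\gamma_0=\delta_0$.

Given $\alpha\ge0$, $q\in[0,1]$ and $A\in(0,\infty]$, let $\mathcal M(\alpha,q,A)$ be the set of probability measures $\mu$ on $\mathbb R^d$ such that
$$\mu(\{0<\|x\|<\alpha\})=0,\qquad\mu(\{0\})\ge q,\qquad\int\|x\|^\nu d\mu\le A^\nu\mu(\mathbb R^d\setminus\{0\}).$$
The last condition is void if $A=\infty$. These measures are the laws of a signal that is absent with probability at least $q$ and that, when present, has norm at least $\alpha$ and $\nu$th moment at most $A^\nu$.

Fix two sequences $(q_k)$ and $(A_k)$. Let $U_k=\varepsilon_k\Lambda_k+X_k$, where $\varepsilon_k\in\{0,1\}$ and $X_k$ has law $\gamma_{\sigma_0^2}$, $\sigma_0>0$. We call $U=(U_k)_{k\ge1}$ *$\alpha$-admissible with noise level $\sigma_0$* if:

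**(Ass. 1)** $\varepsilon_k$, $\Lambda_k$ and $X_k$ are independent for each $k$;

**(Ass. 2)** the observations $U_k$ are independent;

**(Ass. 3)** the law $\mu_k$ of $\varepsilon_k\Lambda_k$ belongs to $\mathcal M(\alpha,q_k,A_k)$ for each $k$.

The law of $U$ is then $\bigotimes_k(\mu_k*\gamma_{\sigma_0^2})$.

For $\tau>0$, which will be a difference of two variances, set
$$D(\tau;q,A)=\min\big(\sqrt{2\tau\log(1/q)},A\big),\qquad D_k(\tau)=D(\tau;q_k,A_k),\qquad B_k=D_k(1/2).$$
With $e^{-\infty}=0$ and $\sup\emptyset=0$, define for $\sigma>0$
$$S(\sigma,\tau)=\sum_k\exp\left(-\Big[\frac{2\sigma}{\pi\tau}D_k(\tau)\log(2+B_k)\Big]^2\right),\qquad\rho(\sigma)=\sup\{\tau>0:S(\sigma,\tau)<\infty\},$$
and put $\rho(0)=\lim_{\sigma\downarrow0}\rho(\sigma)$. We call $\rho$ the *resolution*. It does not involve $\alpha$, $d$ or $\nu$. Finally, the *critical bandwidth* is
$$T_*=T_*(\tau,D)=\frac{2D}{\pi\tau}\log\frac D\alpha .$$

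### 2.2 The theoretical results

**Theorem 2.1.** *Let $\alpha>0$, and let $(q_k)$ and $(A_k)$ be arbitrary.*

*(i) There is a Borel map $\hat\sigma:(\mathbb R^d)^{\mathbb N}\to[0,\infty)$, constructed from $\alpha$, $(q_k)$ and $(A_k)$, such that every $\alpha$-admissible sequence $U$ with noise level $\sigma_0$ satisfies*
$$\hat\sigma(U)^2\le\sigma_0^2\le\hat\sigma(U)^2+\rho(\hat\sigma(U))\qquad\text{almost surely.}$$

*(ii) If $0<\sigma_1<\sigma_2$ and $\sigma_2^2-\sigma_1^2<\rho(\sigma_1)$, there are $\alpha$-admissible sequences with noise levels $\sigma_1$ and $\sigma_2$ whose laws are mutually absolutely continuous.*

*(iii) There is a Borel map that almost surely returns the noise level of every $\alpha$-admissible sequence if and only if*
$$\sum_k\exp\big(-tB_k^2\log^2(2+B_k)\big)=\infty\quad\text{for every }t>0.\tag{1}$$

For the finite-sample counterpart, fix $0<\sigma_1<\sigma_2$. Let $m_*(\alpha,q,A)$ be the least $m$ for which some test based on $U_1,\dots,U_m$ decides between these two noise levels with both error probabilities at most $1/3$, for all $\mu_1,\dots,\mu_m\in\mathcal M(\alpha,q,A)$.

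**Theorem 2.2.** *Fix $\alpha_0>0$ and put $\tau=\sigma_2^2-\sigma_1^2$. Let $(\alpha,q,A)$ vary so that $\alpha\ge\alpha_0$, $D=D(\tau;q,A)$ is finite and $D/\alpha\to\infty$. Then*
$$\log m_*(\alpha,q,A)\sim\Big(\frac{2\sigma_1D}{\pi\tau}\log\frac D\alpha\Big)^2 .$$
*The same holds if the observations are required to be identically distributed.*

The form of the answer can be explained as follows. If the variance is underestimated by $\tau$, the apparent signal law is $\mu_k*\gamma_\tau$, which leaks into the forbidden region $0<\|x\|<\alpha$. In the worst case, its density grows like $e^{D\|x\|/\tau}$ away from the origin. To see the leak, a filter must decay at this rate between the radii $\alpha$ and about $D$. This decay costs the bandwidth $T_*$, and about $e^{\sigma_1^2T_*^2}$ observations are needed to reach that frequency through the noise.

## 3 Application to the estimation of the noise standard deviation

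### 3.1 An estimate based on a band-limited filter

Choose $\tau>0$, $\eta\in(0,1/2)$ and a large $D$. Let $M=M(\eta)$ be the constant of lemma A.2, let $b=(1+\eta)D/(\pi\tau)$, and let $J$ be the set of integers in $[b\alpha/M,\,5MbD]$. With $\operatorname{sinc}u=(\sin u)/u$, put
$$K(r)=\prod_{j\in J}\operatorname{sinc}^2(br/j),\qquad h(x)=\|x\|^2(\|x\|^2-\alpha^2)K(\|x\|).\tag{2}$$
The filter $h$ is negative only in the forbidden region. Hence $\int h\,d\mu_k\ge0$ for every admissible signal law.

The Fourier transform $\hat h(\omega)=(2\pi)^{-d}\int h(x)e^{-i\omega\cdot x}dx$ has compact support (lemma B.1). Given a set $I$ of $n$ indices, we can therefore define
$$Z(\sigma)=\frac1n\sum_{k\in I}\int\hat h(\omega)\,e^{\sigma^2\|\omega\|^2/2}\cos(\omega\cdot U_k)\,d\omega .$$
Given a search interval $[0,s]$, the estimate is
$$\hat\sigma_I=\min\big(\{\sigma\in[0,s]:Z(\sigma)\ge-e^{-D^2/\tau}\}\cup\{s\}\big).\tag{3}$$
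It is the first noise level at which no leak is detected. It is Borel because $Z$ is continuous in $\sigma$ and in the observations. The map of theorem 2.1 is built from countably many such estimates.

### 3.2 The hypotheses of the limit theorem

Condition (1) holds as soon as $\liminf B_k<\infty$. Thus, at any fixed $\alpha>0$, either of the two boundedness hypotheses of [11] suffices alone for exact recovery.

When (1) fails, the limit $\alpha\to\infty$ is of no help to any criterion. Indeed, $\rho$ is then positive (lemma A.1), and $\sigma_1,\sigma_2$ in statement (ii) can be chosen independently of $\alpha$. Equivalent laws have the same almost sure events. Hence, for every $\alpha$ and every Borel map $\phi$, one of the two sequences satisfies
$$\|\phi(U)-\sigma_0\|_\infty\ge(\sigma_2-\sigma_1)/2,$$
where $\sigma_0$ is its noise level and $\|\cdot\|_\infty$ is the essential supremum norm.

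## 4 Application to signals that are rarely absent or whose energies grow

### 4.1 Explicit values of the resolution

**Corollary 4.1.** *Suppose that the limits*
$$\lambda=\lim_k\frac{\log(1/q_k)(\log\log k)^2}{\log k},\qquad a=\lim_k\frac{A_k\log\log k}{\sqrt{\log k}}$$
*exist in $[0,\infty]$. Then, for $\sigma>0$,*
$$\rho(\sigma)=\min\Big(\frac{2\lambda\sigma^2}{\pi^2},\frac{a\sigma}{\pi}\Big).$$
*In particular, for $\alpha>0$, exact recovery is possible if and only if $\lambda=0$ or $a=0$.*

PROOF: If $0<\min(\lambda,a)<\infty$, then $\log(2+B_k)\sim\frac12\log\log k$. The $k$th term of $S(\sigma,\tau)$ is therefore $k^{-\theta+o(1)}$, with $\theta=\sigma^2\min(2\tau\lambda,a^2)/(\pi\tau)^2$. Solving $\theta=1$ gives the formula. The other cases follow by comparison, since $\rho$ is non-decreasing in $\log(1/q_k)$ and in $A_k$, and is unaffected by finitely many indices. ■

Suppose first that the moments are unrestricted. For finite $\lambda$, the variance is determined up to the factor $1+2\lambda/\pi^2$ and no better. If $q_k=k^{-\beta}$ with $\beta>0$, then $\rho=\infty$ and any two noise levels can be confused. For $\beta\le1$, an observer who knew which observations are signal-free would recover $\sigma_0$ exactly.

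Suppose next that signals may be always present, so that $q_k=0$, and take $\nu=2$. The critical growth of the root mean square amplitudes is then $\sqrt{\log k}/\log\log k$. This is slower than the growth of the largest of the first $k$ noise values.

For fixed $\alpha>0$, theorem 2.2 gives in these two cases, as $q\to0$ and $A\to\infty$ respectively,
$$\log m_*(\alpha,q,\infty)\sim\frac{2\sigma_1^2}{\pi^2\tau}\,\log\frac1q\,\Big(\log\log\frac1q\Big)^2,\qquad\log m_*(\alpha,0,A)\sim\Big(\frac{2\sigma_1A\log A}{\pi\tau}\Big)^2 .$$

### 4.2 The role of the minimum amplitude

By theorem 2.2, $m_*(\alpha,q,\infty)$ remains superpolynomial in $1/q$ whenever $\alpha_0\le\alpha=o(\sqrt{\log(1/q)})$. The size of $\alpha$ therefore matters little. Its positivity is essential, as the following example, proved in appendix E, shows.

**Proposition 4.2.** *Let $\alpha=0$, $q_k=o((\log k)^{-d/2})$ and $\inf_kA_k>0$. For every $\sigma_1>0$ and every $\sigma_2>\sigma_1$ close enough to $\sigma_1$, some $0$-admissible sequence with noise level $\sigma_1$ has a law equivalent to that of pure noise with level $\sigma_2$.*

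## 5 Perspectives and extensions

Condition (1) describes exactly which bounds on the probabilities of presence and on a moment of finite order allow the noise level to be recovered, given a positive minimum amplitude. The results are asymptotic, and we make no claim about the performance of (3) at practical sample sizes.

Three questions remain open. Theorem 2.1 does not decide whether a pair with $\sigma_2^2-\sigma_1^2=\rho(\sigma_1)$ can be confused. Theorem 2.2 does not cover a minimum amplitude comparable to $D$. Finally, our lower bound uses signal laws with unbounded support. Under the almost sure constraints $\|\Lambda_k\|\le A_k$, condition (1) is still sufficient, but we do not claim that it is necessary.

## Appendix

Appendix A collects preliminary facts. Appendices B and C show that the bandwidth $T_*$ is sufficient and necessary. Appendix D combines them to prove the two theorems.

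In appendices B and C, the numbers $\tau$, $\eta\in(0,1/2)$, $\alpha_0$, $s$ and the noise levels are fixed, and $\alpha\ge\alpha_0$. The positive constants $c,C$ and the meaning of "$D/\alpha$ large" depend only on $d$, $\nu$ and those fixed numbers that occur in the statement. The symbol $o(\cdot)$ refers to $D/\alpha\to\infty$. In this limit, $D\to\infty$, $D=o(T_*)$ and $T_*=o(D^2)$.

### A Preliminary results

For probability densities, write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that $H^2(f,g)\le\int(f-g)^2/g$. We use Kakutani's theorem [6] in the following form: if $f_k$ and $g_k$ are positive densities and $\sum_kH^2(f_k,g_k)<\infty$, the two infinite product laws are mutually absolutely continuous.

**Lemma A.1.** *The resolution is either identically zero, or identically infinite, or finite, continuous and increasing on $[0,\infty)$ with $\rho(0)=0$. The first case occurs if and only if (1) holds.*

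PROOF: For $\theta\ge1$, we have $D_k(\tau)\le D_k(\theta\tau)\le\sqrt\theta D_k(\tau)$. Hence $S$ is non-decreasing in $\tau$, and
$$S(\theta\sigma,\theta\tau)\le S(\sigma,\tau)\le S(\theta\sigma,\theta^2\tau).$$
It follows that $\theta\rho(\sigma)\le\rho(\theta\sigma)\le\theta^2\rho(\sigma)$, which gives the three cases. For fixed $\tau$, $D_k(\tau)$ lies between two positive multiples of $B_k$. Thus $S$ is identically infinite if and only if (1) holds. ■

**Lemma A.2.** *For every $\eta>0$, there is $M>1$ such that, for all large $y$,*
$$\sum_{y/M\le j\le My}\log\operatorname{sinc}^2(y/j)\le-\pi y\,\frac{1+\eta/2}{1+\eta}.$$

PROOF: In the upper half-plane, $e^{iz}\operatorname{sinc}z=(1-e^{2iz})/(-2iz)$ is a quotient of two functions with positive real part, hence an outer function. Poisson's formula at $z=iv$ gives
$$\log\frac{1-e^{-2v}}{2v}=\frac v\pi\int_0^\infty\frac{\log\operatorname{sinc}^2u}{u^2+v^2}\,du .$$
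Divide by $v$, let $v\downarrow0$ and substitute $u=1/t$. By monotone convergence, $\int_0^\infty\log\operatorname{sinc}^2(1/t)\,dt=-\pi$.

For $M$ large, the continuous function $f(t)=\max(\log\operatorname{sinc}^2(1/t),-M)$ therefore has an integral over $[1/M,M]$ strictly below $-\pi(1+\eta/2)/(1+\eta)$. The Riemann sums $y^{-1}\sum_jf(j/y)$ converge to this integral. ■

The second part of the next lemma is a variant of a standard bound on the logarithmic derivative of a Gaussian mixture; see [5].

**Lemma A.3.** *Let $\mu$ be a probability measure and $W_\mu(x)=\int e^{-\|x-y\|^2/(2\tau)}\mu(dy)$. Then*
$$W_\mu(x)+W_\mu(-x)\ge2e^{-\|x\|^2/(2\tau)}W_\mu(0).$$
*If $W_\mu(0)\ge e^{-D^2/(2\tau)}$, then also $W_\mu(x)\le2e^{D\|x\|/\tau}W_\mu(0)$.*

PROOF: The first inequality follows from $\cosh\ge1$. For the second, split the integral at $\|y\|=D$. Use $\|x-y\|^2\ge\|y\|^2-2D\|x\|$ when $\|y\|\le D$, and $\|x-y\|^2\ge D^2-2D\|x\|$ otherwise. ■

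### B The case of large sample sizes

**Lemma B.1.** *Let $h$ be given by (2) and put $T=2b\sum_{j\in J}1/j$. For $D/\alpha$ large:*

*(i) $T\le(1+2\eta)T_*$;*

*(ii) $h$ is integrable, $\hat h$ vanishes for $\|\omega\|>T$, and $\|\hat h\|_1\le CD^{3d+4}$;*

*(iii) $\int h\,d(\mu*\gamma_\tau)\le-2e^{-D^2/\tau}$ for every probability measure $\mu$ with $W_\mu(0)\ge e^{-D^2/(2\tau)}$.*

PROOF: We have $T\le2b\,(1+\log(5M^2D/\alpha))$. This gives (i), and also $T\le D^2$.

For $\alpha\le r\le5D$, apply lemma A.2 with $y=br$. All the indices involved belong to $J$, so
$$K(r)\le e^{-(1+\eta/2)Dr/\tau},\qquad\alpha\le r\le5D.\tag{4}$$
Since $5/(\pi e)>1/2$, at least $D^2/(2\tau)$ elements of $J$ are at most $5bD/e$. Each corresponding factor of $K(r)$ is at most $(5D/(er))^2$. Hence
$$K(r)\le e^{-D^2/\tau}(5D/r)^{d+5},\qquad r\ge5D.\tag{5}$$
Moreover, $K$ is the characteristic function of a sum of independent centred uniform variables, and this sum is bounded by $T$. Therefore
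$$K(r)\ge1-T^2r^2/2\ge1/2,\qquad0\le r\le D^{-2}.\tag{6}$$

From (5) and $K\le1$, we get $\|h\|_1\le CD^{d+4}$. The function $K$ is even and entire, with $|K(z)|\le e^{T|\operatorname{Im}z|}$. For $z\in\mathbb C^d$, we have $|\operatorname{Im}(z_1^2+\dots+z_d^2)^{1/2}|\le\|\operatorname{Im}z\|$. Thus $h$ extends to an entire function bounded by a polynomial in $\|z\|$ times $e^{T\|\operatorname{Im}z\|}$. By the Paley–Wiener–Schwartz theorem [3, theorem 7.3.1], $\hat h$ is supported in the ball of radius $T$. Then $\|\hat h\|_1\le CT^d\|h\|_1$, which proves (ii).

For (iii), the density of $\mu*\gamma_\tau$ is $(2\pi\tau)^{-d/2}W_\mu$. On $\{\|x\|<\alpha\}$, the function $h$ is even and non-positive. Keeping only the ball of radius $D^{-2}$, we deduce from (6) and lemma A.3 that
$$\int_{\|x\|<\alpha}hW_\mu\le-cD^{-2d-4}W_\mu(0).$$
By (4) and lemma A.3,
$$\int_{\alpha\le\|x\|\le5D}hW_\mu\le CD^{d+4}e^{-\eta\alpha_0D/(2\tau)}W_\mu(0).$$
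By (5) and $W_\mu\le1\le e^{D^2/(2\tau)}W_\mu(0)$,
$$\int_{\|x\|>5D}hW_\mu\le CD^{d+4}e^{-D^2/(2\tau)}W_\mu(0).$$
The first term dominates. The sum is thus at most $-cD^{-2d-4}e^{-D^2/(2\tau)}$, and (iii) follows. ■

**Proposition B.2.** *Let $U$ be $\alpha$-admissible with noise level $\sigma_0$. Let $I$ consist of $n$ indices $k$ such that $D_k(\tau)\le(1-\eta)D$. For $D/\alpha$ large, the estimate (3) satisfies*
$$\min(s^2,\sigma_0^2-\tau)\le\hat\sigma_I^2\le\sigma_0^2\tag{7}$$
*except with probability at most $n^{-1/2}\exp\big((1+3\eta)^2s^2T_*^2/2\big)$.*

PROOF: Let $\bar\mu=n^{-1}\sum_{k\in I}\mu_k$. By Fourier inversion,
$$EZ(\sigma)=\int h\,d(\bar\mu*\gamma_{\sigma_0^2-\sigma^2}),\qquad0\le\sigma\le\sigma_0 .$$
In particular, $EZ(\sigma_0)\ge0$.

For $k\in I$, either $q_k\ge e^{-(1-\eta)^2D^2/(2\tau)}$ or $A_k\le(1-\eta)D$. In the second case, Markov's inequality gives $\mu_k(\{\|y\|\le(1-\eta/2)D\})\ge c$. In both cases,
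$$W_{\mu_k}(0)\ge c\,e^{-(1-\eta/2)^2D^2/(2\tau)}.$$
Suppose that $t=\sigma_0^2-\sigma^2-\tau\ge0$, and put $\mu=\bar\mu*\gamma_t$. Then
$$W_\mu(0)=\Big(\frac\tau{\tau+t}\Big)^{d/2}\int e^{-\|y\|^2/(2(\tau+t))}\bar\mu(dy)\ge\Big(\frac\tau{\sigma_0^2}\Big)^{d/2}W_{\bar\mu}(0)\ge e^{-D^2/(2\tau)} .$$
Lemma B.1 therefore gives $EZ(\sigma)\le-2e^{-D^2/\tau}$ whenever $\sigma^2\le\sigma_0^2-\tau$.

Consequently, (7) holds on the event $\sup_{\sigma\le s}|Z(\sigma)-EZ(\sigma)|<e^{-D^2/\tau}$. For each $\omega$, the average of the variables $\cos(\omega\cdot U_k)$ has variance at most $1/n$. Hence
$$E\sup_{\sigma\le s}|Z(\sigma)-EZ(\sigma)|\le n^{-1/2}\|\hat h\|_1e^{s^2T^2/2}.$$
We conclude by Markov's inequality, lemma B.1 and $D=o(T_*)$. ■

### C The case of small sample sizes

We must remove the leaked mass from the forbidden region without changing the low frequencies. The following formula does so.

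**Lemma C.1.** *Let $\alpha,\kappa,L,T>0$, let $N\ge1$ be an integer, and suppose that*
$$g=\frac{2\kappa}\pi\log\frac L{2\alpha}-T\ge0 .$$
*Put $F=\{x\in\mathbb R:|x|\ge2\alpha\}$. There is a continuous real function $(r,x)\mapsto\zeta_r(x)$ on $[0,\alpha]\times F$ such that*
$$\int_Fe^{i\omega x}\zeta_r(x)\,dx=e^{i\omega r}\quad(|\omega|\le T),\qquad|\zeta_r(x)|\le(6\alpha)^Ne^{-\alpha g}\,\frac{e^{\kappa\min(|x|,L)}}{|x|^{N+1}} .$$

PROOF: On $\mathbb C\setminus F$, let $\xi=\sqrt{4\alpha^2-z^2}$ be the root with positive real part. Using the principal logarithm, put
$$G(z)=(1+\xi/\alpha)^{-N}\exp\Big(-T\xi+\frac{2\kappa}\pi\,\xi\log(1+L/\xi)\Big).$$
The inequality $|4\alpha^2-z^2|\ge|z|^2-4\alpha^2$ gives $\operatorname{Re}\xi\ge|\operatorname{Im}z|$. Also, $|\xi\log(1+L/\xi)|\le L$ because $\operatorname{Re}(L/\xi)>0$. For $|\omega|\le T$, the holomorphic function $e^{i\omega z}G(z)$ is therefore bounded, and is $O(|z|^{-N})$ at infinity.

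The limits of $G$ on $F$ from above and from below are continuous and conjugate. Denote the first by $G_+$. Cauchy's formula in the slit plane gives
$$e^{i\omega r}G(r)=\frac1\pi\int_Fe^{i\omega x}\,\frac{\operatorname{Im}G_+(x)}{x-r}\,dx .$$
We thus take $\zeta_r(x)=\operatorname{Im}G_+(x)/(\pi G(r)(x-r))$.

On $F$, we have $\xi=\pm it$ with $t=\sqrt{x^2-4\alpha^2}$. Hence
$$|G_+(x)|=(1+t^2/\alpha^2)^{-N/2}\exp\Big(\frac{2\kappa}\pi\,t\arctan\frac Lt\Big)\le\Big(\frac{2\alpha}{|x|}\Big)^Ne^{\kappa\min(|x|,L)} .$$
At $z=r$, we have $\alpha\le\xi\le2\alpha$, so that $G(r)\ge3^{-N}e^{\alpha g}$. Since $|x-r|\ge|x|/2$, the bound follows. ■

**Proposition C.2.** *Let $0<\sigma_1<\sigma_2$ and $\tau=\sigma_2^2-\sigma_1^2$. For $D/\alpha$ large, there are $\mu^{(1)},\mu^{(2)}\in\mathcal M(\alpha,e^{-D^2/(2\tau)},D)$ such that the densities $f_i$ of $\mu^{(i)}*\gamma_{\sigma_i^2}$ satisfy*
$$H^2(f_1,f_2)\le\exp\big(-(1-\eta)^5\sigma_1^2T_*^2\big).$$

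PROOF: Put $q=e^{-D^2/(2\tau)}$ and $R=(1-\eta)D$. Fix an integer $N\ge\max(\nu+1,d+2)$.

*Step 1: the signal law for the larger noise level.* Let $\Sigma_R$ be the uniform law on the sphere of radius $R$. Let $\Pi$ be the law with density proportional to $\|x\|^{-d-N}$ on $\{\|x\|\ge R\}$. Set
$$\mu^{(2)}=q\delta_0+(1-q-D^{-1})\Sigma_R+D^{-1}\Pi,$$
and let $w$ be the density of $\mu^{(2)}*\gamma_\tau$. For each fixed $u\in(0,N)$, the $u$th absolute moments of $\mu^{(2)}$ and of $w$ are at most $(1+o(1))R^u$.

We claim that
$$w(x)\ge cD^{-d}(1+\|x\|)^{-d-N}e^{-(R-\|x\|)_+^2/(2\tau)} .\tag{8}$$
Write $x=r\theta_0$ with $\|\theta_0\|=1$. For a unit vector $\theta$, we have $\|x-R\theta\|^2=(R-r)^2+rR\|\theta-\theta_0\|^2$. If $r\le R$, integrate the spherical component over the cap $\|\theta-\theta_0\|\le1/R$, whose uniform measure is at least $cR^{1-d}$. If $r>R$, integrate $D^{-1}\Pi$ over the unit ball centred at $(r+1)\theta_0$. This proves (8).

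Let $\psi$ be the density of $\|x\|$ under $w$. Put $\kappa=(1-\eta)R/\tau$ and $L=\eta R$. The function $r\mapsto(R^2-(R-r)_+^2)/(2\tau)$ is non-decreasing, and is at least $\kappa r$ on $[0,L]$. Thus (8) yields
$$\psi(r)\ge cD^{-d}e^{-R^2/(2\tau)}\,\frac{e^{\kappa\min(r,L)}}{r^{N+1}},\qquad r\ge2\alpha.\tag{9}$$

*Step 2: the radial correction.* Consider the signed measure
$$\beta=\psi(r)\mathbf 1_{(0,\alpha)}(r)\,dr-q\delta_0 .$$
Subtracting it from $\psi(r)dr$ empties $(0,\alpha)$ and creates the required atom. Its total variation is at most
$$2q+\gamma_\tau(\{\|x\|\ge R-\alpha\})\le CD^de^{-R^2/(2\tau)+\alpha D/\tau}.\tag{10}$$
Apply lemma C.1 with
$$T=\frac{2\kappa}\pi\log\frac L{2\alpha}-\frac{2D}\tau=\big((1-\eta)^2+o(1)\big)T_*,$$
so that $g=2D/\tau$. The function $\zeta(x)=\int\zeta_r(x)\beta(dr)$, extended by zero outside $F$, has the same Fourier transform as $\beta$ on $[-T,T]$. By (9), (10) and $\alpha_0\le\alpha\le D$,
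$$|\zeta(x)|\le CD^{N+2d}e^{-\alpha_0D/\tau}\psi(|x|)\le\frac{\psi(|x|)}{2D}.\tag{11}$$

*Step 3: the signal law for the smaller noise level.* We identify densities with the measures they define. For a finite signed measure $\chi$ on $\mathbb R$, let $\mathcal L\chi$ be the image of $\chi\otimes\Sigma_1$ under $(x,\theta)\mapsto x\theta$. Its Fourier transform at $\omega$ is the average over $\theta$ of that of $\chi$ at $\omega\cdot\theta$. The Fourier transform of $\Delta=\mathcal L(\zeta-\beta)$ therefore vanishes for $\|\omega\|\le T$. In particular, $\Delta$ has total mass zero.

Since $w$ is rotation-invariant, $w=\mathcal L\psi$. Define
$$\mu^{(1)}=w+\Delta=q\delta_0+w\mathbf 1_{\{\|x\|\ge\alpha\}}+\mathcal L\zeta .$$
By (11), $|\mathcal L\zeta|\le D^{-1}w\mathbf 1_{\{\|x\|\ge2\alpha\}}$. Hence $\mu^{(1)}$ is a probability measure, with mass $q$ at the origin and none in the forbidden region. The $\nu$th moments of $\mu^{(1)}$ and $\mu^{(2)}$ are at most $(1+o(1))R^\nu\le(1-q)D^\nu$. Both measures thus belong to $\mathcal M(\alpha,q,D)$.

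*Step 4: the Hellinger distance.* We have $f_2=w*\gamma_{\sigma_1^2}$ and $f_1-f_2=\Delta*\gamma_{\sigma_1^2}$. From (8) and $d+N\le2(N-1)$,
$$f_2(x)\ge cD^{-d}e^{-D^2/(2\tau)}(1+\|x\|)^{-2(N-1)} .$$
Since $|\Delta|\le q\delta_0+w$, the derivatives of order at most $N-1$ of the Fourier transform of $\Delta$ are bounded by $CD^N$. They vanish for $\|\omega\|<T$. By Plancherel's theorem and Leibniz's rule,
$$\int(1+\|x\|)^{2(N-1)}(f_1-f_2)^2dx\le CD^{2N}\int_{\|\omega\|\ge T}(1+\|\omega\|)^{2N}e^{-\sigma_1^2\|\omega\|^2}d\omega\le CD^{2N}T^{2N+d}e^{-\sigma_1^2T^2}.$$
As $T\le D^2$, we obtain $H^2(f_1,f_2)\le\exp(-\sigma_1^2T^2+CD^2)$. The result follows from the value of $T$ and $D=o(T_*)$. ■

### D Combining the two cases

We use the inclusion
$$\mathcal M(\alpha,e^{-D^2/(2\tau)},D)\subset\mathcal M(\alpha,q,A)\qquad\text{whenever }D\le D(\tau;q,A).\tag{12}$$

**Proof of theorem 2.2.** For the lower bound, we use Le Cam's two-point argument [9]. Take identically distributed observations with the densities of proposition C.2, which is allowed by (12). The total variation distance between the two $m$-fold products is at most $\sqrt m\,H(f_1,f_2)$. A test with both errors at most $1/3$ forces this distance to be at least $1/3$. Hence
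$$m_*\ge\tfrac19\exp\big((1-\eta)^5\sigma_1^2T_*(\tau,D)^2\big).$$

For the upper bound, compute (3) with the parameters $\tau'=(1-\eta)\tau$, $D'=D/(1-\eta)$ and $s=(1+\eta)\sigma_1$. Proposition B.2 applies because $D(\tau';q,A)\le D$. Inequality (7) gives $\hat\sigma_I\le\sigma_1$ under the noise level $\sigma_1$, and $\hat\sigma_I>\sigma_1$ under the noise level $\sigma_2$. Hence
$$m_*\le1+9\exp\big((1+3\eta)^2s^2T_*(\tau',D')^2\big).$$
Let $D/\alpha\to\infty$, and then $\eta\to0$. ■

**Proof of theorem 2.1 (i).** Let $\mathcal Q$ be the set of pairs $(s,\tau)$ of positive rationals with $\tau>\rho(s)$. Fix such a pair. By lemma A.1, there is $s'>s$ with $\tau>\rho(s')$, so that $S(s',\tau)=\infty$. Choose $\eta\in(0,1/2)$ with $(1+4\eta)s<(1-\eta)s'$. For positive integers $D$, put
$$I_D=\{k:D_k(\tau)\le(1-\eta)D\},\qquad n_D=\big\lceil\exp\big((1+4\eta)^2s^2T_*(\tau,D)^2\big)\big\rceil .$$

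We claim that $I_D$ has at least $n_D$ elements for infinitely many $D$. Otherwise, all these nested sets are finite, and for large $D$ the indices in $I_D\setminus I_{D-1}$ contribute at most
$$n_D\exp\big(-(1+o(1))(1-\eta)^2s'^2T_*(\tau,D)^2\big)$$
to $S(s',\tau)$. These bounds are summable in $D$, and indices with $D_k(\tau)=\infty$ contribute nothing. This contradicts $S(s',\tau)=\infty$.

For each such $D$ that is large enough for lemma B.1, compute (3) from the first $n_D$ indices of $I_D$. Let $\hat\sigma_{s,\tau}$ be the upper limit of these estimates as $D\to\infty$. The failure probabilities in proposition B.2 are eventually at most $e^{-\eta s^2T_*^2}$, which is summable in $D$. By the Borel–Cantelli lemma, almost surely,
$$\min(s^2,\sigma_0^2-\tau)\le\hat\sigma_{s,\tau}^2\le\sigma_0^2\qquad\text{for all }(s,\tau)\in\mathcal Q.\tag{13}$$

Let $\hat\sigma=\sup_{\mathcal Q}\hat\sigma_{s,\tau}$, replaced by $0$ if $\mathcal Q$ is empty or the supremum is infinite. This map is Borel, and $\hat\sigma\le\sigma_0$ on the event (13).

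Suppose that $\hat\sigma^2+\rho(\hat\sigma)<\sigma_0^2$ on this event. Then $\rho$ is finite and continuous, so there is $(s,\tau)\in\mathcal Q$ with $s>\hat\sigma$ and $s^2+\tau<\sigma_0^2$. By (13), $\hat\sigma\ge s$, a contradiction. ■

**Proof of theorem 2.1 (ii).** Put $\tau=\sigma_2^2-\sigma_1^2$. By lemma A.1, there is $\sigma\in(0,\sigma_1)$ with $\tau<\rho(\sigma)$. Then $S(\sigma,\tau)<\infty$, and in particular $B_k\to\infty$. Choose $\eta$ with $(1-\eta)^5\sigma_1^2>\sigma^2$.

For large $k$ with $D_k(\tau)<\infty$, take the two signal laws of proposition C.2 with $D=D_k(\tau)$. Along these indices, $\log(D_k(\tau)/\alpha)\sim\log(2+B_k)$. The squared Hellinger distance between the two laws of $U_k$ is therefore eventually at most the $k$th term of $S(\sigma,\tau)$.

If $D_k(\tau)=\infty$, apply the proposition with a finite $D$ so large that this squared distance is at most $2^{-k}$. For the finitely many remaining indices, take both signal laws equal to $\delta_0$.

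By (12), both sequences are $\alpha$-admissible. Their marginal densities are positive and the squared Hellinger distances are summable. Kakutani's theorem concludes. ■

**Proof of theorem 2.1 (iii).** If (1) holds, then $\rho=0$ by lemma A.1, and (i) gives exact recovery. Otherwise $\rho$ is positive on $(0,\infty)$, and (ii) gives two equivalent laws with different noise levels. No map can be almost surely correct under both. ■

### E The case of a zero minimum amplitude

**Proof of proposition 4.2.** Let $\tau=\sigma_2^2-\sigma_1^2$ be so small that $\int\|x\|^\nu d\gamma_\tau<\inf_kA_k^\nu$. Let $\varphi_t$ be the density of $\gamma_t$. Put $v=\tau\sigma_1^2/\sigma_2^2$ and $\ell_k=(2\pi^2v/\log k)^{1/2}$. For large $k$, let $\mu_k$ be the probability measure on $\ell_k\mathbb Z^d$ with masses proportional to $\varphi_\tau$. For the other indices, let $\mu_k=\delta_0$.

For $t\in\{v,\tau\}$, Poisson's summation formula gives, uniformly in $y$,
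$$\ell_k^d\sum_{z\in\ell_k\mathbb Z^d}\varphi_t(z-y)=1+O(e^{-2\pi^2t/\ell_k^2})=1+O(1/k).$$
Thus $\mu_k(\{0\})$ is of order $(\log k)^{-d/2}$. By convergence of Riemann sums, the $\nu$th moment of $\mu_k$ tends to that of $\gamma_\tau$. Hence $\mu_k\in\mathcal M(0,q_k,A_k)$ for large $k$.

Finally,
$$\varphi_\tau(z)\,\varphi_{\sigma_1^2}(x-z)=\varphi_{\sigma_2^2}(x)\,\varphi_v(z-\tau x/\sigma_2^2).$$
The density of $\mu_k*\gamma_{\sigma_1^2}$ is therefore $(1+O(1/k))\varphi_{\sigma_2^2}$, uniformly in $x$. The squared Hellinger distances are $O(k^{-2})$, and Kakutani's theorem applies. ■
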